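# Second-Order Smoothing and the Accuracy Limit of the Inverse Wishart in the Conditional Random Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix filters and smoothers approximate the posterior of an extended object by a Gaussian inverse Wishart density. This paper determines how accurate that approximation can be, and gives a more accurate one. We consider the conditional model with controllable and observable linear kinematics. The extent is a Wishart random walk with a large number $n$ of degrees of freedom, and the numbers of measurements per scan are i.i.d. with finite moments. Errors are root mean square Hellinger distances to the exact posterior. The smoother of Granström and Bramstång has error $O(n^{-1/4})$, uniformly over all times in all records of at least $\sqrt n$ scans. In steady state, no density with an inverse Wishart extent has a better rate, and we compute the best possible constant in every dimension. We then give a closed form smoother with a matrix generalized inverse Gaussian extent. Its cost is linear in the record length, and its error is $O(n^{-1/2})$ with the same uniformity.

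## I. Introduction

A sensor with high resolution returns several measurements from one object in each scan. Extended object tracking uses their spread to estimate the size and shape of the object along with its motion, see [1]. In the random matrix model of Koch [2], the shape is an ellipsoid, described by a positive definite extent matrix, and the state density is taken to be Gaussian inverse Wishart (GIW).

The Wishart transition of the extent does not preserve the GIW form. The predictions in [2]–[4] therefore involve approximations. So do the closed form smoother of Granström and Bramstång [5], which is the starting point of this paper, and the later variational smoother in [6]. Exact recursions are known for other transitions, whose parameters are tied to the degrees of freedom of the filter [7], [8]. For the Wishart transition, we know of no bound on the distance from a GIW filter or smoother to the exact posterior. New errors are made at every scan, and a slowly changing extent is forgotten slowly, so it is not evident that the distance is small.

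Approximate filters have been analysed in other settings. Nelson [9] studied asymptotically optimal point estimates of a slowly varying covariance. Picard [10], [11] proved accuracy results, including higher order ones, for diffusions observed in small noise. Perturbation filters for stochastic volatility are derived in [12]. The time-uniform bounds in [13] concern a posterior that is narrow compared with the transition density, whereas here the opposite holds. The general bounds in [14] have constants that depend on the transition, so they do not directly give a rate when the forgetting time diverges.

We study the conditional model of [2], [5] when the degrees of freedom $n$ of the extent transition are large. Under Assumptions 1 and 2 below, which allow missed detections and Poisson numbers of measurements, the contributions are:

- A closed form smoother with error $O(n^{-1/2})$, uniformly over all times in records of at least $\sqrt n$ scans, and a corresponding formula for the posterior mean of the extent.
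- A proof that the smoother of [5] has error $O(n^{-1/4})$, with the same uniformity.
- The exact asymptotic steady state error of the best GIW approximation. It is of order $n^{-1/4}$, so no rule for choosing GIW parameters can match the new smoother.

The proofs use integration by parts along the hidden path, an idea used in filtering by Picard [11], and the Brascamp–Lieb inequality [15]. They do not assume stability of the exact filter.

Section II states the problem, and Section III reviews the GIW smoother. Section IV presents the new smoother, and Section V the results on GIW accuracy. Section VI concludes. All proofs are in the Appendix.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $p,\ \tau$ | $p=d+1$, where $d$ is the dimension of the extent, and $\tau=\sqrt n$ |
| $\lvert Y\rvert,\ \lVert Y\rVert_r$ | Frobenius norm, and $(\mathbb E\lvert Y\rvert^r)^{1/r}$ |
| $\operatorname{Sym}Y,\ Y\circ Y'$ | $(Y+Y^{\mathsf T})/2$, and $(YY'+Y'Y)/2$ |
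| $\nabla u_j$ | $u_{j+1}-u_j$ for $0\le j<K$, and zero otherwise |
| $\Lambda_j$ | $X_j^{-1}$ |
| $\mathcal N,\ \mathcal W,\ \mathcal{IW}$ | Gaussian, Wishart and inverse Wishart distributions, as in [16] |

## II. Problem formulation

The state $\xi_j=(\mathbf x_j,X_j)$ consists of a kinematic vector $\mathbf x_j\in\mathbb R^{sd}$ and a positive definite $d\times d$ extent $X_j$. The prior and the transition are

$$X_0\sim\mathcal{IW}(v_0,V_0),\qquad \mathbf x_0\mid X_0\sim\mathcal N(m_0,P_0\otimes X_0),\tag{1a}$$

$$X_j\mid\xi_{j-1}\sim\mathcal W(n,X_{j-1}/n),\qquad \mathbf x_j\mid X_j,\xi_{j-1}\sim\mathcal N\big((F\otimes I)\mathbf x_{j-1},D\otimes X_j\big),\tag{1b}$$

where $v_0>2p$ and $V_0,P_0\succ0$. Scan $j\in\{1,\dots,K\}$ gives a set $\mathbf Z_j$ of $N_j$ conditionally independent measurements,

$$\mathbf z\mid\xi_j\sim\mathcal N\big((H\otimes I)\mathbf x_j,X_j\big).\tag{1c}$$

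Here $F$ and $D$ are $s\times s$, and $H$ is $1\times s$. This is the conditional model of [5] with the extent transformation equal to the identity.

Let $\pi_k$ be the exact density of $\xi_k$ given $\mathbf Z_{1:K}$, and let $\pi_k^X$ be its extent marginal. The case $k=K$ is filtering. The error of an approximation $q$ is measured by the Hellinger distance $h$, where

$$h^2(\pi_k,q)=1-\int\sqrt{\pi_k\,q}.\tag{2}$$

The total variation distance is at most $\sqrt2\,h$, and the Kullback–Leibler divergence is at least $2h^2$. If an algorithm returns inadmissible parameters, we set $h=1$.

The problem is to find how small $\mathbb E h^2$ can be made by closed form smoothing when the data follow (1). We let $n$ grow with the rest of the model fixed, which corresponds to the slowly changing extent assumed in [2], [5]. The bounds must not deteriorate as $k$ and $K$ grow.

## III. Review of Gaussian inverse Wishart smoothing

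The conditional smoother of [5] returns

$$q_k^{\rm GIW}=\mathcal N(\mathbf x_k;m_{k|K},P_{k|K}\otimes X_k)\,\mathcal{IW}(X_k;v_{k|K},V_{k|K}).$$

The parameters $m$ and $P$ come from the Kalman filter and the Rauch–Tung–Striebel smoother for $(F,D,H)$ with unit measurement noise, applied to each spatial coordinate. With $\bar{\mathbf z}$ the mean of $\mathbf Z_j$ and $\tilde{\mathbf z}=\bar{\mathbf z}-(H\otimes I)m_{j|j-1}$, define

$$S_j=\sum_{\mathbf z\in\mathbf Z_j}(\mathbf z-\bar{\mathbf z})(\mathbf z-\bar{\mathbf z})^{\mathsf T}+\frac{\tilde{\mathbf z}\tilde{\mathbf z}^{\mathsf T}}{HP_{j|j-1}H^{\mathsf T}+1/N_j},\tag{3}$$

and $S_j=0$ if $N_j=0$. We treat the prior as scan zero, with $N_0=v_0-p$ and $S_0=V_0$.

Starting from $(v_{0|0},V_{0|0})=(v_0,V_0)$, the update adds $N_j$ to $v$ and $S_j$ to $V$. The prediction can be written

$$v_{j+1|j}-2p=\alpha'_j(v_{j|j}-2p),\qquad V_{j+1|j}=\alpha'_jV_{j|j},\qquad \alpha'_j=\frac{n-p}{n+v_{j|j}-2p}.\tag{4}$$

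With $\omega_{j+1}=v_{j+1|K}-v_{j+1|j}$ and $\beta'_j=n/(n+\omega_{j+1}-3p)$, the backward step is

$$v_{j|K}=v_{j|j}+\beta'_j\Big(\omega_{j+1}-\frac{2p^2}{n}\Big),\qquad V_{j|K}=V_{j|j}+\beta'_j(V_{j+1|K}-V_{j+1|j}).\tag{5}$$

Equation (5) follows the derivation in the appendix of [5]. The corresponding table in the arXiv version has filtered parameters in place of predicted ones in two places.

## IV. Second-order smoothing

### A. Assumptions and modelling

**Assumption 1.** The counts $N_1,N_2,\dots$ are i.i.d. and independent of the states. They have mean $\lambda>0$ and finite moments of all orders. □

**Assumption 2.** The matrix $F$ is invertible, $(F,H)$ is observable, and $(F,D^{1/2})$ is controllable. □

The constant velocity model and the detection process used in [5] satisfy both assumptions. Below, $C$ and $c$ are positive constants that may depend on the model, but not on $n$, $k$ or $K$.

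For the extent we use the matrix generalized inverse Gaussian density, see [17],

$$\mathcal{GIG}(X;\kappa,A,B)\propto(\det X)^{-(\kappa+p)/2}\exp\big(-\tfrac12\operatorname{tr}(AX^{-1}+BX)\big).\tag{6}$$

For $B=0$ this is $\mathcal{IW}(\kappa+p,A)$. Its sufficient statistics include both $X$ and $X^{-1}$, whose expectations are the two quantities matched in [5].

### B. Smoothing

The proposed density is

$$q_k=\mathcal N(\mathbf x_k;m_{k|K},P_{k|K}\otimes X_k)\,\mathcal{GIG}(X_k;\kappa_k,A_k,B_k),\tag{7}$$

with the kinematic parameters of Section III and the extent parameters of Table II. The parameters are admissible if $A_k,B_k\succ0$.

---

**Table II. Second-order smoothing**

*Weights.* Start from $f_0=N_0$, $g_K=N_K$ and $w_{kk}=1$:

$$\alpha_j=\frac n{n+f_j},\quad f_{j+1}=N_{j+1}+\alpha_jf_j,\qquad \beta_j=\frac n{n+g_{j+1}},\quad g_j=N_j+\beta_jg_{j+1},$$

$$w_{kj}=\alpha_jw_{k,j+1}\ \ (j<k),\qquad w_{k,j+1}=\beta_jw_{kj}\ \ (j\ge k).$$

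*First pass.* All sums run over $0\le j\le K$:

$$\nu_k=\sum_jw_{kj}N_j,\qquad\kappa_k=\sum_jw_{kj}^3N_j,\qquad\hat X_k=\frac1{\nu_k}\sum_jw_{kj}S_j.$$

*Second pass.* With $\Omega_j=(\nabla\hat X_j)\hat X_j^{-1}(\nabla\hat X_j)$ and $\Omega_{-1}=\Omega_K=0$:

$$\Psi_k=\sum_jw_{kj}^2(S_j-N_j\hat X_j),\qquad R_k=\frac n2\sum_jw_{kj}(\Omega_{j-1}+\Omega_j),$$

$$a_k=w_{k0}-w_{kK}+\sum_jw_{kj}\frac{N_j}{\nu_j},\qquad\chi_k=\frac p2\Big(a_k-\frac{\kappa_k}{\nu_k}\Big).$$

*Output.*

$$A_k=\tfrac12\big((\nu_k+\kappa_k)\hat X_k+\Psi_k\big)+\chi_k\hat X_k-R_k,$$

$$B_k=\tfrac12\hat X_k^{-1}\big((\nu_k-\kappa_k)\hat X_k+\Psi_k\big)\hat X_k^{-1},$$

$$X_k^\star=\hat X_k+\nu_k^{-1}\big(\tfrac p2(1+a_k)\hat X_k-R_k\big).$$

---

The weights need not be stored. Since they are products, each sum is obtained for all $k$ by one forward and one backward recursion. Computing Table II therefore takes $O(Kd^3)$ operations and requires no iteration.

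**Theorem 1.** Let Assumptions 1 and 2 hold. For all sufficiently large $n$, all $K\ge\sqrt n$ and all $0\le k\le K$,

$$\mathbb E\,h^2(\pi_k,q_k)\le C/n.\tag{8}$$

Moreover, there is an event $\mathcal A$, determined by the counts and with probability at least $1-C_rn^{-r}$ for every $r$, such that

$$\Big\lVert\mathbf 1_{\mathcal A}\,\hat X_k^{-1/2}\big(\mathbb E[X_k\mid\mathbf Z_{1:K}]-X_k^\star\big)\hat X_k^{-1/2}\Big\rVert_2\le Cn^{-3/4}.\tag{9}$$

□

The proof is given in Appendices B and C. By (9), the extent can be estimated without evaluating the normalizing constant of (6).

## V. Accuracy of Gaussian inverse Wishart smoothing

### A. Upper bound

The approximation errors in (4) and (5) do not accumulate over time.

**Theorem 2.** Let Assumptions 1 and 2 hold. For all sufficiently large $n$, all $K\ge\sqrt n$ and all $0\le k\le K$,

$$\mathbb E\,h^2(\pi_k,q_k^{\rm GIW})\le C/\sqrt n.\tag{10}$$

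□

The proof is given in Appendix D.

### B. The best possible approximation

In the next theorem, the approximation may be chosen with full knowledge of the exact posterior.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $n\to\infty$ with $k/\sqrt n\to\infty$. Consider either

- filtering, where $K=k$ and $\bar\nu=\sqrt{\lambda n}$, or
- smoothing, where $(K-k)/\sqrt n\to\infty$ and $\bar\nu=2\sqrt{\lambda n}$.

Let $\mathcal Q$ be the set of conditional GIW densities, or the larger set of all densities whose extent marginal is inverse Wishart. Then

$$\bar\nu\;\mathbb E\Big[\inf_{q\in\mathcal Q}h^2(\pi_k,q)\Big]\longrightarrow\gamma_d=\frac{d(d^2+3d+4)}{432}+\frac{(d-1)(d+2)^2}{576}.\tag{11}$$

In particular, $\gamma_1=1/54$, $\gamma_2=5/54$ and $\gamma_3=23/96$. □

The proof is given in Appendix E.

Thus the smoother of [5] has the best steady state rate available to a GIW method. The two terms of $\gamma_d$ show what the inverse Wishart form misses.

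The first term is due to skewness. As a function of $\log X$, the log posterior has curvature governed by $\nu_k=\sum_j w_{kj}N_j$ and third derivative governed by $\kappa_k=\sum_j w_{kj}^3N_j$. An inverse Wishart density forces these two numbers to agree, but in steady state $\kappa_k/\nu_k\to1/3$.

The second term arises because the curvature has a random anisotropic part, given by $\Psi_k$. A scalar degrees of freedom parameter cannot represent it when $d\ge2$.

## VI. Conclusions and future work

For the model (1) under Assumptions 1 and 2, the steady state error of the best GIW approximation is of exact order $n^{-1/4}$, and the smoother of [5] attains this order. One additional matrix parameter and one additional pass reduce the error to $O(n^{-1/2})$.

The constants in (8)–(10) are not explicit, and the gain at moderate $n$ has not been evaluated numerically. The analysis does not cover rotating extents, additive sensor noise or the dynamics of the factorized model [3]. These are topics for future work.

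## Appendix

### A. Preliminary results

Throughout, $n$ is large, $K\ge\tau$, and $k$ is fixed. We write $w_j=w_{kj}$ and omit the index $k$ from $\nu,\kappa,a,\chi,\Psi,R,A,B$. Constants in a bound on $\lVert\cdot\rVert_r$, and the required size of $n$, may depend on $r$. An event has *overwhelming probability* if its complement has probability at most $C_r\tau^{-r}$ for every $r$.

Extent densities are taken relative to $(\det X)^{-p/2}dX$. This measure is invariant under congruence and inversion. The *score* of a density $q$ is the symmetric matrix $\sigma[q](X)$ such that

$$\operatorname{tr}\big(E\,\sigma[q](X)\big)=2\frac{d}{dt}\log q\big(X^{1/2}e^{tE}X^{1/2}\big)\Big|_{t=0}$$

for all symmetric $E$. For the density (6),

$$\sigma[q](X)=X^{-1/2}AX^{-1/2}-X^{1/2}BX^{1/2}-\kappa I.\tag{12}$$

**Lemma 1.** Let $q=\mathcal{GIG}(\kappa,A,B)$ with $\kappa>p$, $A\succ0$ and $B\succeq0$. For a smooth positive density $\pi$,

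$$h^2(\pi,q)\le\frac1{8(\kappa-p)}\int\lvert\sigma[\pi]-\sigma[q]\rvert^2\,\pi .$$

*Proof:* The Brascamp–Lieb inequality [15] states that

$$\operatorname{Var}(u)\le\mathbb E\big[(\operatorname{grad}u)^{\mathsf T}(\operatorname{Hess}\mathcal V)^{-1}\operatorname{grad}u\big]$$

under a density $e^{-\mathcal V}$ on a convex domain with $\operatorname{Hess}\mathcal V\succ0$. In the variable $\Lambda=X^{-1}$, the Lebesgue density of $q$ has

$$\mathcal V=-\tfrac12(\kappa-p)\log\det\Lambda+\tfrac12\operatorname{tr}(A\Lambda+B\Lambda^{-1})+\text{const}.$$

The trace term is convex, so the Hessian in the direction $\Lambda^{1/2}E\Lambda^{1/2}$ is at least $(\kappa-p)|E|^2/2$. The derivative of $u=\sqrt{\pi/q}$ in this direction is $-u\operatorname{tr}(E(\sigma[\pi]-\sigma[q]))/4$. Finally, $\operatorname{Var}_q(u)=1-(1-h^2)^2\ge h^2$. ∎

The next lemma concerns the weights. Define $(Lu)_j=N_ju_j-n(\nabla u_j-\nabla u_{j-1})$. Then

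$$\sum_ju_j(Lu')_j=\sum_jN_ju_ju'_j+n\sum_j\nabla u_j\nabla u'_j.\tag{13}$$

Table II gives $n\nabla w_j=f_jw_j$ for $j<k$ and $n\nabla w_j=-g_{j+1}w_{j+1}$ for $k\le j<K$. Hence $Lw$ vanishes except at $k$, where it equals $f_k+g_k-N_k=\nu_k$. The symmetric matrix $\Gamma=L^{-1}$ therefore satisfies

$$\Gamma_{ij}=w_{ij}/\nu_i,\qquad \sum_j\Gamma_{ij}N_j=1,\qquad \hat X=\Gamma S.$$

**Lemma 2.** For every $r$ and all $i,j$ in range,

$$\|f_j\|_r+\|g_j\|_r\le C\tau,\qquad\|\nu_j^{-1}\|_r\le C/\tau,\qquad\|w_{ij}\|_r\le Ce^{-c|i-j|/\tau},\tag{14}$$

$$\tau\|\Gamma_{ij}\|_r+\tau^2\|\Gamma_{i,j+1}-\Gamma_{ij}\|_r\le Ce^{-c|i-j|/\tau}.\tag{15}$$

Put $\ell=\lfloor\tau/8\rfloor$. Let $\mathcal A$ be the event that the last $\ell$ scans, and each run of $\ell$ scans in $[1,K]\cap[k-2\tau,k+2\tau]$, contain between $\lambda\ell/2$ and $2\lambda\ell$ measurements. Then $\mathcal A$ has overwhelming probability. On $\mathcal A$, both $\kappa$ and $\nu-\kappa$ lie in $[c\tau,C\tau]$, and $w_j\ge c$ for $|j-k|\le\tau$.

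*Proof:* Let $\varphi(x)=nx/(n+x)$, so that $f_{j+1}=N_{j+1}+\varphi(f_j)$. On $[0,\infty)$ this map is increasing and 1-Lipschitz, and its $i$th iterate is $x/(1+ix/n)$. With $\Sigma=N_{j-i+1}+\dots+N_j$, induction gives

$$\frac{\Sigma}{1+i\Sigma/n}\le f_j\le\Sigma+\frac ni,\qquad 1\le i\le j.$$

Also $f_j\le N_0+\dots+N_j$. The mirror images of these bounds hold for $g_j$. Taking $i=\ell$ proves the first bound in (14).

A run of $\ell$ scans has fewer than $\lambda\ell/2$ measurements with probability at most $e^{-c\tau}$. Outside such an event, $\nu_j\ge\max(f_j,g_j)\ge c\tau$. In all cases $1/\nu_j\le1+i/n$, where $i$ is the distance back to the last scan with a positive count. This distance has geometric tails, which proves the second bound.

Divide the scans between $i$ and $j$ into blocks of length $2\ell$. If the half of a block farther from $i$ contains at least $\lambda\ell/2$ measurements, the other half contributes a factor of at most $1-c$ to $w_{ij}$. These events are independent and have probability at least $1/2$. This proves the third bound. Hölder's inequality and the formulas for $n\nabla w_j$ then give (15).

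The probability of $\mathcal A$ follows from Markov's inequality with high moments and a union bound. On $\mathcal A$ we have $f_j,g_j\le C\tau$ for $|j-k|\le\tau$, so $w_j\ge c$ there. On a side of $k$ with at least $\tau/2$ scans, also $w_j\le1-c$ for $\ell\le|j-k|\le2\ell$. The claims follow, since $\kappa=\sum N_jw_j^3$ and $\nu-\kappa=\sum N_jw_j(1-w_j^2)$. ∎

We turn to the kinematics. Arrange $\mathbf x_j$ as a $d\times s$ matrix $M_j$, and likewise its estimates. Define the normalized errors

$$e_j=(M_j-m_{j|j})P_{j|j}^{-1/2},\qquad\tilde e_j=(M_j-m_{j|K})P_{j|K}^{-1/2}.$$

Let $\eta_0=e_0$. For $j\ge1$, let $\eta_j$ contain the $s$ process noise vectors, before multiplication by $D^{1/2}$, and the $N_j$ measurement noise vectors of scan $j$. Given the counts and the extents, all these columns are independent, and those of $\eta_j$ are $\mathcal N(0,X_j)$. The *reference model* is the same linear system with every $X_j=I$.

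Let $\varepsilon_j$ be the $d\times N_j$ array of innovations, whitened as in the reference model. Then $S_j=\varepsilon_j\varepsilon_j^{\mathsf T}$, and the innovations are in one-to-one correspondence with the measurements.

The array $[\varepsilon_j,e_j]$ is a linear function of $[e_{j-1},\eta_j]$, and both are white in the reference model. We can therefore add $s$ columns $e'_j$ that complete this map to an orthogonal transformation of the columns. This gives

$$\eta_j\eta_j^{\mathsf T}=S_j+e'_je_j'^{\mathsf T}+e_je_j^{\mathsf T}-e_{j-1}e_{j-1}^{\mathsf T}.\tag{16}$$

**Lemma 3.** Each $\theta_j\in\{\varepsilon_j,e_j,e'_j,\tilde e_j\}$ equals $\sum_l\eta_l\Phi_{lj}$, where the coefficients depend only on the counts and satisfy

$$\sum_l\Phi_{lj}^{\mathsf T}\Phi_{lj}=I,\qquad \|\Phi_{lj}\|_r\le Ce^{-c|l-j|}.$$

The same bound holds for the covariance of $e_l$ and $e_j$ in the reference model.

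If $\theta_j$ is $e'_j$ or $\tilde e_j$, including $\tilde e_K=e_K$, then the gradient of its log density given $X_{0:K},\mathbf Z_{1:K}$ is $-\mathbb E[\sum_l\Lambda_l\eta_l\Phi_{lj}\mid\theta_j,X_{0:K},\mathbf Z_{1:K}]$. Furthermore,

$$\mathbb E\Big[\theta_j\sum_l\Phi_{lj}^{\mathsf T}\eta_l^{\mathsf T}\Lambda_l\,\Big|\,X_{0:K},\mathbf Z_{1:K}\Big]=sI.\tag{17}$$

*Proof:* Consider one row of the reference model, where $\Phi_{lj}$ is the covariance of $\eta_l$ and $\theta_j$. Given the data up to any horizon, the states form a Gauss–Markov chain. The largest canonical correlation $\operatorname{cor}(i,j)$ between $M_i$ and $M_j$ is therefore submultiplicative along the chain.

Fix a positive count $N_*$ that has positive probability, and suppose that $N_{i+1}=\dots=N_{i+2s}=N_*$ within the horizon. By observability, the conditional covariance of $M_{i+s}$ is at most $CI$. Given also $M_i$ and $M_{i+2s}$, it is a fixed matrix, which is positive definite by controllability. Hence $\operatorname{cor}(i,i+s)\le1-c$. Disjoint blocks are independent, so $\|\operatorname{cor}(i,j)\|_r\le Ce^{-c|i-j|}$.

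For $l\le j$, the covariance of $e_l$ and $e_j$ equals their covariance given $\mathbf Z_{1:j}$. Its operator norm is thus at most $\operatorname{cor}(l,j)$ with horizon $j$. For $l<j$, the noise $\eta_l$ enters $\theta_j$ only through $e_l$ and then $e_{j-1}$, which proves the bound in this case. For $l>j$, only $\tilde e_j$ has a nonzero coefficient. It is the covariance of $\eta_l$ and $\tilde e_j$ given all the data, and the Markov property bounds it by $\operatorname{cor}(j,l-1)$.

Finally, the coefficients of $e'_j$ and $\tilde e_j$ are orthogonal to those of all the innovations. The shift $\eta_l\mapsto\eta_l+\Theta\Phi_{lj}^{\mathsf T}$ therefore fixes the data and adds $\Theta$ to $\theta_j$. Gaussian integration by parts along this shift gives the last two claims. ∎

**Coordinates.** Let $G_j\sim\mathcal W(n,I/n)$, $\bar S_0\sim\mathcal W(N_0,I)$ and standard Gaussian arrays $\zeta_j$ be independent given the counts. The model is realized by

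$$Q_0=V_0^{1/2}\bar S_0^{-1/2},\qquad Q_{j+1}=Q_jG_j^{1/2},\qquad X_j=Q_jQ_j^{\mathsf T},\qquad\eta_j=Q_j\zeta_j.$$

A bar on a function of $\eta$ means that $\eta$ is replaced by $\zeta$. Put $b_j=S_j-N_jI$. Given the counts, the $\bar b_j=\bar S_j-N_jI$ are independent centred Wishart matrices, independent of the $G_j$.

The model and both smoothers are equivariant under linear changes of the spatial coordinates. Unless otherwise stated, we use coordinates in which $X_k=I$. Moments are estimated after applying $Q_k^{-1}$, and conditional expectations are taken after applying $X_k^{-1/2}$. These maps differ by an orthogonal matrix, so norms of equivariant expressions in the states and data are the same in both.

After applying $Q_k^{-1}$, we have $Q_k=I$, and $Q_j$ is a product of independent factors $G_i^{\pm1/2}$ taken outwards from $k$. Let $j'$ denote whichever of $j$ and $j+1$ is closer to $k$. Then $G_j$ is independent of $Q_{j'}$.

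**Order notation.** We write $Y_j=O(x)$ if $\|Y_j\|_r\le C_{r,\delta}\,xe^{\delta|j-k|/\tau}$ for every $r$ and $\delta>0$, once $n$ is large. For a single matrix the exponential factor is omitted. We write $Y_j=O_*(x)$ if $\|Y_j\|_r\le C_rxe^{-c_r|j-k|/\tau}$ for every $r$. For example, $w_j=O_*(1)$ and $\nabla w_j=O_*(\tau^{-1})$.

Orders multiply, a product with an $O_*$ factor is $O_*$, and conditional expectation preserves orders. A sum of $O_*(x)$ terms is $O(\tau x)$, and so is a partial sum of $O(x)$ terms from $k$ to $j$. For martingale differences on each side of $k$, the factor $\tau$ improves to $\tau^{1/2}$. This follows from the inequalities of Burkholder [18] and Minkowski, which give

$$\Big\|\sum_jY_j\Big\|_r^2\le C_r\sum_j\|Y_j\|_r^2,\qquad r\ge2.\tag{18}$$

Sums against the kernels in (15) are estimated in the same way.

**Lemma 4.** The following estimates hold.

(a) $Q_j^{\pm1}=I+O(\tau^{-1/2})$, $\nabla Q_j^{\pm1}=O(\tau^{-1})$, and $\nabla X_j=Q_{j'}(G_j-I)Q_{j'}^{\mathsf T}+O(\tau^{-2})$.

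(b) The arrays of Lemma 3 satisfy $\theta_j=Q_j\bar\theta_j+O(\tau^{-1})$. Hence $S_j=Q_j\bar S_jQ_j^{\mathsf T}+O(\tau^{-1})$ and $b_j=\bar b_j+O(\tau^{-1/2})$.

(c) $\hat X_j=I+O(\tau^{-1/2})$, $\nabla\hat X_j=O(\tau^{-3/2})$, and $\Omega_j=(\nabla\hat X_j)^2+O(\tau^{-7/2})$.

(d) $\mathbf 1_{\mathcal A}\hat X_k^{-1}=O(1)$.

*Proof:* (a) Wishart moments give $G_j-I=O(\tau^{-1})$ and $G_j^{\pm1/2}=I\pm\frac12(G_j-I)+O(\tau^{-2})$, uniformly in $j$. Expanding an even power gives $\mathbb E|YG_j^{\pm1/2}|^r\le(1+C/n)|Y|^r$ for fixed $Y$. Thus $\|Q_j^{\pm1}\|_r\le Ce^{C|j-k|/n}$. Each outward increment of $Q_j^{\pm1}$ is an $O(\tau^{-1})$ martingale difference plus $O(\tau^{-2})$, so (18) applies. The formula for $\nabla X_j$ is exact for $j\ge k$. For $j<k$, use $\nabla X_j=Q_{j+1}(I-G_j^{-1})Q_{j+1}^{\mathsf T}$.

(b) We have $\theta_j-Q_j\bar\theta_j=\sum_l(Q_l-Q_j)\zeta_l\Phi_{lj}$. Apply (a) and Lemma 3.

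(c) Insert (b) in $\hat X_j-I=\sum_l\Gamma_{jl}b_l$. Then (15) and (18) give the first two claims. The third follows on the event $|\hat X_j-I|\le\frac12$, whose complement has indicator $O(\tau^{-r})$ for every $r$. On the complement, use $\Gamma_{l,j+1}\le(1+f_j/n)\Gamma_{lj}$, which gives $0\preceq\Omega_j\preceq(1+f_j/n)^2\hat X_j=O(1)$.

(d) Fix $r$ and an integer $i>d+2r$. On $\mathcal A$, use the counts to select $i$ innovation columns from scans within distance $\tau$ of $k$, and call the resulting array $Y$. Then $\hat X_k\succeq c\tau^{-1}YY^{\mathsf T}$.

Given the counts and the $G_j$, the array $Y$ is Gaussian, and its covariance is an isometric compression of $\operatorname{diag}(X_l)$. The inverse covariance is at most the same compression of $\operatorname{diag}(\Lambda_l)$, whose trace $t$ is $O(\tau)$ by Lemma 3. So $Y$ is distributed as $t^{-1/2}$ times a standard Gaussian array plus an independent array.

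The squared distance of a row of $Y$ from the span of the other rows therefore stochastically dominates $t^{-1}$ times a chi-square variable with $i-d+1$ degrees of freedom. These squared distances are the reciprocals of the diagonal entries of $(YY^{\mathsf T})^{-1}$. Hence $\|\mathbf 1_{\mathcal A}\hat X_k^{-1}\|_r\le C\tau^2$ for every $r$. Since $|\hat X_k-I|\le\frac12$ with overwhelming probability, Hölder's inequality gives (d). ∎

### B. The score of the exact smoothed density

All three theorems rest on the following expansion.

**Lemma 5.** In coordinates with $X_k=I$, let $\Delta=\hat X_k-I$. Then

$$\sigma[\pi_k^X](X_k)=\nu\Delta-\tfrac12(\nu-\kappa)\Delta^2+\Delta\circ\Psi+\chi I-R+O(\tau^{-1/2}),\tag{19}$$

where $\Delta=O(\tau^{-1/2})$, $\Psi=O(\tau^{1/2})$ and $\chi,R=O(1)$.

*Proof: Step 1, scores of the joint density.* Consider the joint density of $X_{0:K}$ and $\eta_{0:K}$ given the counts. Its transition factors are proportional to

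$$\det(\Lambda_jX_{j+1})^{n/2}\exp\big(-\tfrac n2\operatorname{tr}\Lambda_jX_{j+1}\big).$$

For symmetric $E$, let $\partial_j^E$ be the derivative along the measure preserving flow $X_j\mapsto e^{tE/2}X_je^{tE/2}$. Applying $2\partial_j^E$ to the log density gives the trace of $E$ times

$$J_j-J_{j-1}+(\eta_j\eta_j^{\mathsf T})\circ\Lambda_j-(s+N_j)I,\qquad J_j=n\,\nabla X_j\circ\Lambda_j.$$

Here $J_{-1}=J_K=0$, and for $j=0$ the matrix $S_0$ is added to $\eta_0\eta_0^{\mathsf T}$.

Insert (16), and apply (17) to $e'_j$ and to $e_K$. We discard the terms that have mean zero given the extents and the data, since they will only be multiplied by functions of those variables. What remains is

$$\sigma_j=J_j-J_{j-1}+S_j\circ\Lambda_j-N_jI+U_j-U_{j-1}+W_j.\tag{20}$$

Here $U_j=(e_je_j^{\mathsf T})\circ\Lambda_j-sI$ for $0\le j<K$, $U_{-1}=U_K=0$, and

$$W_j=\operatorname{Sym}\sum_{l<j}\Upsilon_{lj}(\Lambda_j-\Lambda_l).$$

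The matrix $\Upsilon_{lj}$ is $\theta_j\Phi_{lj}^{\mathsf T}\eta_l^{\mathsf T}$ for $\theta_j=e'_j$, plus the same expression for $e_K$ if $j=K$, minus $e_le_l^{\mathsf T}$ if $l=j-1$. By Lemmas 3 and 4, $U_j=O(1)$ and $W_j=O(\tau^{-1})$.

Let $\mathbb E'$ denote expectation given $X_k$ and the data. Differentiating the marginal, and integrating by parts, gives

$$\mathbb E'\sigma_k=\sigma[\pi_k^X](X_k),\qquad\mathbb E'[u\operatorname{tr}(E\sigma_j)]=-2\,\mathbb E'[\partial_j^Eu]\quad(j\ne k).\tag{21}$$

We use (21) only for $u$ that are affine in the $X_l$ and $\Lambda_l$, with coefficients determined by $X_k$ and the data. The flows are complete and all terms are integrable, so there are no boundary terms. In particular, $\mathbb E'\sigma_j=0$ for $j\neq k$.

*Step 2, linearization.* Put $y_j=\frac12(X_j-\Lambda_j)$ and $u_j=\frac12(X_j+\Lambda_j)-I$. Then $y_j=O(\tau^{-1/2})$ and $u_j=(I+y_j^2)^{1/2}-I=\frac12y_j^2+O(\tau^{-2})$. Equation (20) becomes

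$$\sigma_j=b_j-(Ly)_j+\rho_j,\tag{22}$$

where

$$\rho_j=(\tilde J_j+U_j)-(\tilde J_{j-1}+U_{j-1})-b_j\circ y_j+b_j\circ u_j+N_ju_j+W_j$$

and $\tilde J_j=J_j-n\nabla y_j$. For $0\le j<K$, the identity $\Lambda_j-\Lambda_{j+1}=\Lambda_j(\nabla X_j)\Lambda_{j+1}$ gives

$$\begin{aligned}\tilde J_j&=-\tfrac n2(I-\Lambda_j)(\nabla X_j)(I-\Lambda_j)+\tfrac n2\Lambda_j(\nabla X_j)\Lambda_j(\nabla X_j)\Lambda_{j+1}\\&=-\tfrac n2\,y_{j'}(G_j-I)y_{j'}+\tfrac n2(G_j-I)^2+O(\tau^{-1/2}).\end{aligned}$$

Since $n\,\mathbb E(G_j-I)^2=pI$, this equals $\frac p2I$, plus an $O(1)$ outward martingale difference, plus $O(\tau^{-1/2})$.

We need two properties of $\rho$. The first is that **its partial sums outwards from $k$ are $O(1)$**. Indeed, the terms $\tilde J+U$ telescope. The terms $\bar b_j\circ y_j$ are $O(\tau^{-1/2})$ martingale differences given the counts and the $G_i$. All the other terms are $O(\tau^{-1})$.

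The second property is

$$\sum_jw_j\rho_j=\tfrac p2(w_0-w_K)I+\sum_jw_j\big(\tfrac12N_jy_j^2-b_j\circ y_j\big)+O(\tau^{-1/2}).\tag{23}$$

It follows by summation by parts from four estimates.

1. The decomposition of $\tilde J_j$ and (18) give $-\sum_j\nabla w_j\tilde J_j=\frac p2(w_0-w_K)I+O(\tau^{-1/2})$.

2. In $\sum_j\nabla w_jU_j$, replacing $U_j$ by $\bar e_j\bar e_j^{\mathsf T}-sI$ costs $O(\tau^{-1/2})$. Given the counts, the result is a centred Gaussian quadratic form. By Lemma 3, its variance is at most
$$C\sum_{i,j}|\nabla w_i||\nabla w_j|\,|\operatorname{Cov}(\bar e_i,\bar e_j)|^2=O(\tau^{-1}).$$
All moment norms of such forms are equivalent [19, Ch. 5], so the sum is $O(\tau^{-1/2})$.

3. We have $\sum_jw_jb_j\circ u_j=\sum_jw_j\bar b_j\circ u_j+O(\tau^{-1/2})$, which is $O(\tau^{-1/2})$ by (18).

4. Since $\nabla\Lambda_i=-(G_i-I)+O(\tau^{-3/2})$,
$$\sum_jw_jW_j=-\operatorname{Sym}\sum_i\Big(\sum_{l\le i<j}w_j\bar\Upsilon_{lj}\Big)(G_i-I)+O(\tau^{-1/2}).$$
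The inner sum is $O_*(1)$ and independent of all the $G_i$. By (18), the total is $O(\tau^{-1/2})$.

*Step 3, conditional moments of the path.* Let $\Gamma^\circ_{jl}=\Gamma_{jl}-w_jw_l/\nu$. This kernel inverts $L$ away from $k$ on sequences that vanish at $k$. It is zero if $j=k$ or $l=k$, and it satisfies (15). Define

$$\hat y_j=(\Gamma^\circ b)_j=\hat X_j-I-w_j\Delta,\qquad\tilde y_j=y_j-\hat y_j.$$

Both are $O(\tau^{-1/2})$, and $\hat y_j$ is determined by $X_k$ and the data. By (22), $\tilde y=\Gamma^\circ(\rho-\sigma)$. Summation by parts and the first property of $\rho$ give $(\Gamma^\circ\rho)_j=O(\tau^{-1})$.

Let $\{E_\iota\}$ be an orthonormal basis of the symmetric matrices. Then $\sum_\iota E_\iota^2=\frac p2I$. Also $\partial_j^Ey_j=E\circ(I+u_j)$. For $j,l\ne k$, equation (21) therefore shows that $\mathbb E'[\tilde y_j\circ\sigma_l]$ is zero if $l\ne j$, and is $-pI+O(\tau^{-1})$ if $l=j$. Consequently,

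$$\mathbb E'\tilde y_j=O(\tau^{-1}),\qquad\mathbb E'y_j^2=\hat y_j^2+p\,\Gamma^\circ_{jj}I+O(\tau^{-3/2}).\tag{24}$$

Next let $T_l=\sum_j\Gamma^\circ_{lj}w_jb_j$, which is determined by $X_k$ and the data and has $T_k=0$. By (15), (18) and Lemma 4(b), $T_l=O_*(\tau^{-1/2})$ and $\nabla T_l=O_*(\tau^{-3/2})$. Another summation by parts gives

$$\mathbb E'\sum_jw_jb_j\circ\tilde y_j=\mathbb E'\sum_lT_l\circ\rho_l=O(\tau^{-1/2}).\tag{25}$$

*Step 4, assembly.* By (21), $\sigma[\pi_k^X]=\mathbb E'\sum_jw_j\sigma_j$. We have $\sum_jw_jb_j=\nu\Delta$ and $\sum_jw_j(Ly)_j=\nu y_k=0$. Since $\Gamma^\circ_{jj}=1/\nu_j-w_j^2/\nu$, equations (22)–(25) give

$$\sigma[\pi_k^X]=\nu\Delta+\chi I-\sum_jw_j\big(b_j\circ\hat y_j-\tfrac12N_j\hat y_j^2\big)+O(\tau^{-1/2}).\tag{26}$$

Away from $k$ we have $b=L\hat y$ and $Lw=0$, while $\hat y_k=0$. With $\tilde w_j=\frac12(w_j+w_{j+1})$,

$$\nabla(w\hat y)\circ\nabla\hat y=\tilde w(\nabla\hat y)^2+\tfrac12\nabla w\,\nabla(\hat y^2).$$

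Two applications of (13) now show that the sum in (26) equals

$$n\sum_j\tilde w_j(\nabla\hat y_j)^2=n\sum_j\tilde w_j\big(\nabla\hat X_j-\nabla w_j\,\Delta\big)^2.$$

Expand the square. Using $2\tilde w\nabla w=\nabla(w^2)$, equation (13), $L\hat X=S$ and Lemma 4(c), we obtain

$$n\sum_j\tilde w_j(\nabla\hat X_j)^2=R+O(\tau^{-1/2}),$$

$$2n\sum_j\tilde w_j\nabla w_j\nabla\hat X_j=\Psi,\qquad n\sum_j\tilde w_j(\nabla w_j)^2=\tfrac12(\nu-\kappa).$$

This proves (19). The same expressions give the orders of $R$ and $\Psi$, and (14) gives the order of $\chi$. ∎

### C. Proof of Theorem 1

*Extent.* By Lemma 5,

$$A=\tfrac12(\nu+\kappa)I+O(\tau^{1/2}),\qquad \hat X_kB\hat X_k=\tfrac12(\nu-\kappa)I+O(\tau^{1/2}).$$

By Lemma 2, the event $\mathcal B=\mathcal A\cap\{A,B\succ0\}$ therefore has overwhelming probability. It is determined by the data.

On $\mathcal A$, Lemma 4(d) gives $\hat X_k^{-1}=I-\Delta+\Delta^2+O(\tau^{-3/2})$. Hence

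$$\begin{aligned}A-\kappa I&=\tfrac12(\nu-\kappa)I+\tfrac12(\nu+\kappa)\Delta+\tfrac12\Psi+\chi I-R,\\B&=\tfrac12(\nu-\kappa)(I-\Delta+\Delta^2)+\tfrac12\Psi-\Delta\circ\Psi+O(\tau^{-1/2}).\end{aligned}$$

By (12), the score of the proposed extent density at $X_k$ is the difference of these two matrices. It agrees with (19) up to $O(\tau^{-1/2})$.

Given the data, $X_k$ has density $\pi_k^X$. Apply Lemma 1 on $\mathcal B$, where $\kappa\ge c\tau$, and take expectations. This gives $\mathbb E\,h^2(\pi_k^X,\mathcal{GIG}(\kappa,A,B))\le C\tau^{-2}$.

*Kinematics.* Under the Gaussian factor of (7), the array $\tilde e_k$ is standard Gaussian when $X_k=I$. Compare this with its exact law given all the extents and the data. By Lemma 3, the gradients of the two log densities differ by a conditional expectation of

$$\sum_l(\Lambda_l-\Lambda_k)\eta_l\Phi_{lk}=O(\tau^{-1}).$$

The Gaussian Poincaré inequality, applied as in Lemma 1, bounds the expected squared Hellinger distance by $C\tau^{-2}$. By convexity of $h^2$, the bound persists when the extents other than $X_k$ are integrated out. The triangle inequality for $h$ gives (8).

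*Posterior mean.* Work on $\mathcal A$, now in coordinates with $\hat X_k=I$. Then $X_k^{\pm1}=I+O(\tau^{-1/2})$ and $\Delta=\Lambda_k-I$. Expressing $\Psi$ and $R$ in these coordinates makes them functions of the data, and changes (19) only by $O(\tau^{-1/2})$.

The score for the flow $X_k\mapsto e^{tE/2}X_ke^{tE/2}$ is $\sigma'=\operatorname{Sym}(X_k^{1/2}\sigma[\pi_k^X]X_k^{-1/2})$. It also has the expansion (19), because $X_k$ commutes with $\Delta$. Write $\mathbb E_Z$ for expectation given the data. Integration by parts gives

$$\mathbb E_Z\sigma'=0,\qquad\mathbb E_Z[\sigma'\circ\Delta]=pI+O(\tau^{-1/2}).$$

Since $\sigma'=\nu\Delta+O(1)$, it follows that $\mathbb E_Z\Delta=O(\tau^{-1})$ and $\nu\,\mathbb E_Z\Delta^2=pI+O(\tau^{-1/2})$. Inserting these in the full expansion of $\mathbb E_Z\sigma'=0$ gives

$$\nu\,\mathbb E_Z\Delta=\tfrac p2(1-a)I+R+O(\tau^{-1/2}).$$

Now (9) follows from $X_k=I-\Delta+\Delta^2+O(\tau^{-3/2})$. ∎

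### D. Proof of Theorem 2

We first compare the factors in (4) and (5) with those in Table II. For $x,x'\ge0$,

$$\varphi(x')-\Big(1-\frac pn\Big)\varphi(x)\le\frac{n(x'-x)_++px}{n+x}\le\max(x'-x,\,p).\tag{27}$$

The sequence $\mu_j=v_{j|j}-2p$ satisfies $\mu_0=f_0-p$ and $\mu_{j+1}=N_{j+1}+(1-p/n)\varphi(\mu_j)$. Thus $0\le f_j-\mu_j\le p$.

Backwards, $\omega_K=N_K$ and $\omega_j=N_j+\psi(\omega_{j+1})$, where $\psi(x)=(nx-2p^2)/(n+x-3p)$. We use this recursion also to define $\omega_0$. On $[-1,\infty)$, the map $\psi$ is increasing and $\psi\ge\varphi-C/n$. For $x\ge0$,

$$\psi(x+2p)-2p=\frac{(n-2p)x}{n+x-p}\le\varphi(x),$$

$$\psi(x+p)-p=\frac{(n-p)x}{n+x-2p}\ge\Big(1-\frac pn\Big)\varphi(x).$$

Over the last $\ell$ scans, induction gives $\omega_j\ge g_j-C\ell/n\ge g_j-1$. On $\mathcal A$ we have $g_{K-\ell+1}\ge c\tau$, so $\omega_{K-\ell+1}\ge p$. For earlier scans, the second display and (27), with $x=\omega_{j+1}-p$, preserve both $\omega_j\ge p$ and $\omega_j\ge g_j-1$. The first display gives $\omega_j\le g_j+2p$ throughout.

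On $\mathcal A$, therefore, $|\alpha'_j/\alpha_j-1|$ and $|\beta'_j/\beta_j-1|$ are at most $C/n$ for all $j$, and $|v_{k|K}-\nu|\le C$. Let $w'_j$ be the weights formed from $\alpha'$ and $\beta'$ as in Table II. Then

$$|w'_j-w_j|\le w_j\big(e^{C|j-k|/n}-1\big)=O_*(\tau^{-1}),$$

and so $V_{k|K}=\sum_jw'_jS_j=\nu\hat X_k+O(1)$.

By (12), the score of $\mathcal{IW}(v_{k|K},V_{k|K})$ at $X_k$ is $\nu\Delta+O(1)$ on $\mathcal A$. By (19), so is the exact score. Lemma 1 gives

$$h^2\big(\pi_k^X,\mathcal{IW}(v_{k|K},V_{k|K})\big)=O(\tau^{-1}).\tag{28}$$

The kinematic factor is the one treated in Appendix C, and (10) follows. ∎

### E. Proof of Theorem 3

Marginalization decreases $h$, and the Gaussian factor of (7) has root mean square error at most $C/\tau$. For either choice of $\mathcal Q$, it therefore suffices to study

$$\mathcal I=\inf_{v,V}h^2\big(\pi_k^X,\mathcal{IW}(v,V)\big).$$

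By (28), $\tau\mathcal I$ is uniformly integrable. By Appendix C, replacing $\pi_k^X$ by $q=\mathcal{GIG}(\kappa,A,B)$ on $\mathcal B$ changes $\tau\mathcal I$ by a term that tends to zero in probability.

*Step 1, limits of the weights.* Let $f_j^*,g_j^*$ be the values of $f_j,g_j$ when $N_j=\lambda$ for all $j\ge1$. Then

$$\mathbb E(f_{j+1}-f^*_{j+1})^2\le\operatorname{Var}N_1+\Big(\frac n{n+f_j^*}\Big)^2\mathbb E(f_j-f_j^*)^2.$$

Since $f_j^*\ge c\tau$ for $j\ge\tau$, this gives $\mathbb E(f_j-f_j^*)^2\le C\tau$ for all $j$. The same holds for $g_j$. Within any fixed multiple of $\tau$ from $k$, the quantities $w_j$ and $\tau\Gamma_{ij}$ thus have the same limits in probability as for constant counts.

For constant counts, $L/\lambda$ is the standard difference approximation of $1-\partial_t^2$ in the variable $t=(j-k)\sqrt\lambda/\tau$, with a Neumann condition at $K$. Solving the constant coefficient recurrence gives $w_j\to e^{-|t|}$ and

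$$\sqrt\lambda\,\tau\,\Gamma_{ij}\to\begin{cases}\frac12e^{-|t-t'|}&\text{in smoothing},\\[2pt]\frac12\big(e^{-|t-t'|}+e^{t+t'}\big)&\text{in filtering, where }t,t'\le0.\end{cases}$$

The law of large numbers, with (14) and (15) controlling the tails, turns the weighted sums into integrals. In both cases, in probability,

$$\frac\nu{\bar\nu}\to1,\qquad\frac\kappa{\bar\nu}\to\frac13,\qquad\frac1{\bar\nu}\sum_jN_jw_j^4\to\frac14,\qquad\frac1{\bar\nu}\sum_{i,j}N_iw_i^2\,\Gamma_{ij}\,N_jw_j^2\to\frac5{36}.\tag{29}$$

*Step 2, the variance of $\Psi$.* Let $\phi=\Gamma(Nw^2)$, so that $\phi_j=O_*(1)$ and $\nabla\phi_j=O_*(\tau^{-1})$. Then $\Psi=\sum_j(w_j^2-\phi_j)S_j$. By (13),

$$\sum_jN_j(w_j^2-\phi_j)X_j=n\sum_j\nabla\phi_j\nabla X_j.$$

Insert $S_j=N_jX_j+Q_j\bar b_jQ_j^{\mathsf T}+O(\tau^{-1})$ and the formula for $\nabla X_j$ in Lemma 4(a). Replacing the factors $Q$ by $I$ leaves martingale errors, and (18) gives

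$$\Psi=\sum_j(w_j^2-\phi_j)\bar b_j+n\sum_j\nabla\phi_j(G_j-I)+O(1).$$

Each orthonormal coordinate of $\bar b_j$ has variance $2N_j$, and each coordinate of $G_j-I$ has variance $2/n$. Given the counts, each coordinate of the leading part of $\Psi$ therefore has mean zero and variance

$$2\sum_jN_j(w_j^2-\phi_j)^2+2n\sum_j(\nabla\phi_j)^2=2\sum_jN_jw_j^4-2\sum_jN_jw_j^2\phi_j.$$

Divided by $\bar\nu$, this is bounded in $L^2$ and tends to $2/9$ by (29).

From now on, use coordinates with $\hat X_k=I$. On $\mathcal A$, this changes $\Psi$ by $O(1)$, up to an orthogonal transformation. The traceless symmetric matrices have dimension $(d-1)(d+2)/2$, so the traceless part $\Psi^\circ$ satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal A}|\Psi^\circ|^2\big]/\bar\nu\to(d-1)(d+2)/9.\tag{30}$$

The variables $\mathbf 1_{\mathcal A}|\Psi^\circ|^2/\bar\nu$ are uniformly integrable by Lemma 5.

*Step 3, expansion of the densities.* The matrices $\Psi/\sqrt\nu$ and $\chi I-R$ are bounded in probability. It suffices to consider deterministic sequences along which they converge, with $\nu\to\infty$ and $\kappa/\nu\to1/3$. Let $\Psi_\infty$ be the limit of $\Psi/\sqrt\nu$.

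Write $X=e^Y$ with $Y=\sqrt{2/\nu}\,\Xi$. The Jacobian of the invariant measure tends to one as $Y\to0$ and is at most $e^{C|Y|}$. Under $q^0=\mathcal{IW}(\nu+p,\nu I)$, the density of $\Xi$ converges to the standard Gaussian density on the symmetric matrices. Table II gives

$$\log\frac q{q^0}=\text{const}-\tfrac12\operatorname{tr}\big[(\nu-\kappa)(\sinh Y-Y)+\Psi(\cosh Y-I)+(\chi I-R)(e^{-Y}-I)\big].$$

Multiplied by $\sqrt\nu$, the nonconstant part is bounded in absolute value by $C(1+|\Xi|^3)e^{|Y|}$. It converges to

$$\mathcal P(\Xi)=-\tfrac{\sqrt2}9\operatorname{tr}\Xi^3-\tfrac12\operatorname{tr}(\Psi_\infty\Xi^2)+\text{a linear function of }\Xi.$$

Both densities of $\Xi$ are at most $Ce^{-c|\Xi|}$ for large $\nu$. For $q^0$, this follows from $x+e^{-x}-1\ge c\min(x^2,|x|)$. For $q$, the negative exponent is at least $c\nu\operatorname{tr}(\cosh Y-I)-C$. By dominated convergence, $\sqrt\nu(\sqrt q-\sqrt{q^0})$ converges in $L^2(d\Xi)$ to $\frac12(\mathcal P-\mathbb E\mathcal P)$ times the square root of the Gaussian density.

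Every inverse Wishart density can be written $q^\theta\propto q^0e^{\langle\theta,t_\nu\rangle}$, where

$$t_\nu=\Big(\sqrt{\nu/2}\,(I-e^{-Y}),\ \nu\operatorname{tr}(Y+e^{-Y}-I)\Big)\to(\Xi,\operatorname{tr}\Xi^2).$$

We have $|t_\nu|\le C(1+\nu\operatorname{tr}(Y+e^{-Y}-I))$. Hence the cumulant generating functions $\mathcal K_\nu$ of $t_\nu$ under $q^0$ converge uniformly near zero, with their derivatives, to a function with positive definite Hessian.

Now $1-h^2(q^0,q^\theta)=\exp(\mathcal K_\nu(\theta/2)-\frac12\mathcal K_\nu(\theta))$, and by convexity this is nonincreasing along rays from zero. Therefore $h(q^0,q^\theta)\ge c\min(|\theta|,1)$. Since $h(q,q^0)\le C\nu^{-1/2}$, only $|\theta|\le C\nu^{-1/2}$ can contribute to the infimum. For such $\theta$, the dominated convergence argument applies to $q^\theta$ as well. We conclude that

$$\nu\inf_\theta h^2(q,q^\theta)\to\frac18\min_{\Theta,\,t}\operatorname{Var}\big(\mathcal P(\Xi)-\operatorname{tr}(\Theta\Xi)-t\operatorname{tr}\Xi^2\big),\tag{31}$$

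where $\Xi$ is standard Gaussian, $\Theta$ is symmetric and $t$ is real.

*Step 4, the constant.* The basis $\{E_\iota\}$ satisfies $\sum_\iota E_\iota YE_\iota=\frac12(Y+(\operatorname{tr}Y)I)$ for symmetric $Y$. The third order Hermite component of $\operatorname{tr}\Xi^3$ thus has variance

$$6\sum_{\iota,\iota'}|E_\iota\circ E_{\iota'}|^2=3\Big(\frac{d(d+1)^2}4+\frac{d(d+3)}4\Big)=\frac34d(d^2+3d+4).$$

The form $\operatorname{tr}(\Psi_\infty^\circ\Xi^2)$ is uncorrelated with that component, with $\Xi$, and with $\operatorname{tr}\Xi^2$. Its variance is

$$2\sum_\iota|\Psi^\circ_\infty\circ E_\iota|^2=\tfrac12(d+2)|\Psi_\infty^\circ|^2.$$

The minimization in (31) removes all the other nonconstant components of $\mathcal P$. Hence

$$\bar\nu\,\mathcal I-\frac18\Big(\frac{d(d^2+3d+4)}{54}+\frac{d+2}8\,\frac{\mathbf 1_{\mathcal A}|\Psi^\circ|^2}{\bar\nu}\Big)\to0$$

in probability. Uniform integrability and (30) give (11). ∎
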